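\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\Q}{\mathcal{Q}}

\title{Group Testing with Graph Constraints: A Min--Max Theorem and Near-Optimal Tests for Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study non-adaptive group testing in which every test must induce a connected subgraph of a given $n$-node graph. For one defective node, which is also the case of $1$-sparse additive recovery, the optimal number of tests is $\Theta(\lambda+\log n)$ on every connected graph. Here $\lambda$ is the length of the longest line or ring hidden in the graph. For any fixed number $k$ of defectives we prove a min--max theorem. A demand asks for a test that contains one given node and avoids at most $k$ others. The number of tests needed for any family of demands equals, up to a factor $(\log n)^{O(k)}$, the largest number of its demands of which no two can share a test. The exponent is optimal up to a constant factor. This yields a polynomial-time polylogarithmic approximation algorithm for localizing up to $k$ failures, on every network and for every list of failure scenarios.
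\end{abstract}

\section{Introduction}

A network operator can locate failures by sending probes and recording which of them get through. A probe visits a connected part of the network, so this is group testing \cite{DH00} in which only connected sets can be tested. The topology can change the cost enormously. One failure is located with $O(\log n)$ tests in a complete graph, while a ring needs about $n/2$ \cite{HPWYC07,TWHR11}.

Wang, Xu, Mallada and Tang \cite{WXMT11,WXMT12} studied additive measurements under this constraint. They asked how many measurements a given graph needs, and how to find a design of nearly that size. They also showed that group testing behaves differently. On the ring $\mathcal G^4$ in which each node is joined to its four closest neighbors, two non-zero entries are recovered from $O(\log n)$ sums, but two defectives require $\lfloor n/4\rfloor$ tests. We take up their two questions for group testing.

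Earlier constructions are near-optimal on particular classes of graphs. Harvey et al.\ \cite{HPWYC07} treat link failures in several topologies, including $(2k+2)$-edge-connected graphs. Cheraghchi et al.\ \cite{CKMS10} treat rapidly mixing graphs, and Spang and Wootters \cite{SW18} treat edge expanders. The bound for general graphs in \cite{WXMT11} grows with the radius, which is linear in $n$ on $\mathcal G^4$. The one-defective problem also appears as that of vertex-separating tree systems, studied for several graph classes in \cite{Biniaz}. For \emph{adaptive} testing, a constant-factor approximation on all graphs is known \cite{KZ12}. We know of no earlier polylogarithmic approximation for non-adaptive testing on all graphs.

Our contributions are as follows.

\noindent{\bf (1)} For one defective node, we determine the optimal number of tests on every connected graph up to an absolute constant, and construct the tests in polynomial time. (Section \ref{sec:one})

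\noindent{\bf (2)} For every fixed $k$, we show that conflicts between \emph{pairs} of demands determine the number of tests up to a factor $(\log n)^{O(k)}$. For general families of demands, a factor $(\log n)^{\Omega(k)}$ is necessary. (Section \ref{sec:general})

\noindent{\bf (3)} We give a randomized polynomial-time $(\log n)^{O(k)}$-approximation algorithm for distinguishing any given list of failure sets of size at most $k$. (Section \ref{sec:algo})

Section \ref{sec:model} fixes the model and the notation.

\section{Model and Problem Formulation}\label{sec:model}

Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes, of which at most $k$ are defective. We make two assumptions.

\noindent{\bf (A1)}: A \emph{test} is a set of nodes that induces a connected subgraph. All tests are chosen in advance.

\noindent{\bf (A2)}: A test reports whether it contains a defective node.

Link failures are covered by taking $G$ to be the line graph of the network.

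\begin{defi}
A \textbf{demand} is a pair $(v,D)$ with $D\subseteq V$, $|D|\le k$ and $v\in V\setminus D$. A test $S$ \textbf{serves} it if $v\in S$ and $S\cap D=\emptyset$. Two demands \textbf{conflict} if no test serves both. For a family $\Q$ of demands, $\tau(\Q)$ is the least number of tests that serve all of $\Q$, and $\omega(\Q)$ is the largest number of pairwise conflicting demands in $\Q$.
\end{defi}

Thus $(v,D)$ and $(v',D')$ conflict unless $v$ and $v'$ lie in one component of $G-D-D'$. Clearly $\tau(\Q)\ge\omega(\Q)$. A design that serves the family $\mathcal A_k$ of all demands is called \emph{$k$-disjunct}.

Now let $\mathcal D$ be a list of possible defective sets, each of size at most $k$. It may contain all such sets, or only prescribed ones as in \cite{BTH11}. Let $M(\mathcal D)$ be the least number of tests that distinguish every two members of $\mathcal D$. A test distinguishes $D$ from $D'$ exactly when it serves one of the at most $2k$ demands
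\begin{equation}\label{eq:pair}
(v,D'),\ v\in D\setminus D',\qquad (v,D),\ v\in D'\setminus D .
\end{equation}
A \emph{selection} is a family obtained by choosing one demand from (\ref{eq:pair}) for each pair. Then
\begin{equation}\label{eq:sel}
M(\mathcal D)=\min\{\tau(\Q):\Q\text{ is a selection}\}.
\end{equation}
If $\mathcal D$ consists of all sets of size at most one, the columns of the test matrix must be distinct and non-zero. In this case $M(\mathcal D)$ is the quantity $M^G_{1,n}$ of \cite{WXMT11}.

We write $\ell=\lceil\log_2 n\rceil$, and $N_H(W)$ for the set of neighbors of $W$ in $H-W$. Constants in $O(\cdot)$ are absolute. The signs $\lesssim$ and $\gtrsim$ hide factors that depend only on $k$.

\section{One Defective Node}\label{sec:one}

\subsection{Hidden Lines and Rings}

\begin{defi}
Distinct nodes $v_1,\dots,v_t$ form a \textbf{hidden ring} if $\{i:v_i\in S\}$ is a cyclic interval for every test $S$. The largest such $t$ is denoted by $\lambda$.
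\end{defi}

Equivalently, a line or a ring remains when every other node is deleted in turn and its neighbors are joined pairwise. This operation is the subroutine \textbf{Reduce} of \cite{WXMT11}.

\begin{theorem}\label{thm:one}
Every connected graph satisfies
\[
\max\{\lambda/2,\ \log_2(n+1)\}\le M^G_{1,n}\le O(\lambda+\log n).
\]
Tests attaining the upper bound can be found in deterministic polynomial time.
\end{theorem}

A set \emph{separates} two nodes if it contains exactly one of them. A test separates at most two consecutive pairs of a hidden ring, and $n+1$ outcomes must differ. This gives the lower bound.

For the upper bound, say that a set \emph{costs} $c$ if its indicator is a linear combination of the indicators of $c$ tests. If the set separates two nodes, so does one of those tests. After taking $V$ as a test, it therefore suffices to separate all pairs by sets of total cost $O(\lambda+\ell)$.

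\subsection{Structure of the Graph}

We use two elementary lemmas. The first is Jaeger's argument \cite{Jaeger}.

\begin{lemma}\label{lem:jaeger}
Let $E_0$ be a set of links of a connected graph that contains no cut of size one or two. Then $E_0$ splits into three sets, each of which can be removed without disconnecting the graph.
\end{lemma}
\begin{proof}
Contract the links outside $E_0$ and double those in $E_0$. The result is $6$-edge-connected, so it has three link-disjoint spanning trees by the Nash-Williams--Tutte theorem. Assign each link of $E_0$ to a tree that uses neither of its copies.
\end{proof}

\begin{lemma}\label{lem:code}
Consider a laminar family on at most $2n$ points, with each point in $O(\ell)$ members. There are $O(\ell)$ sets, each a union of disjoint members, that separate every two points separated by a member.
\end{lemma}
\begin{proof}
Let $Y$ be a member or the ground set. By Kraft's inequality, the maximal members $Y'\subsetneq Y$ can be given prefix-free binary words of lengths $1+\lceil\log_2(|Y|/|Y'|)\rceil$. For each point, concatenate the words of the members containing it, from largest to smallest. The result has length $O(\ell)$ and determines those members. For each position and each bit, take the set of points whose word has that bit in that position.
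\end{proof}

Fix a depth-first search tree $T$ of $G$, and let $T_v$ be the subtree at $v$. As in the heavy path decomposition \cite{ST83}, let $h(v)$ be a child with the largest subtree, and put $T_{h(v)}=\emptyset$ if $v$ is a leaf. The \emph{shadow} of $v$ is the connected set $\sigma(v)=T_v\setminus T_{h(v)}$. Shadows form a laminar family, and each node lies in at most $\ell+1$ of them.

Let $\beta(v)$ be the set of links from $T_{h(v)}$ to proper ancestors of $v$. Call $v$ \emph{bridging} if $\beta(v)=\emptyset$. Divide the other nodes into \emph{classes} according to the value of $\beta$.

Form a graph $\hat G$ by splitting each node $v$ into $v^-$ and $v^+$, joined by a link $e_v$. A link $uv$ of $G$, with $v$ an ancestor of $u$, becomes $u^-v^+$ if $u\in T_{h(v)}$ and $u^-v^-$ otherwise. The links of $T$ and the links $e_v$ form a spanning tree of $\hat G$. The fundamental cut of $e_v$ is $\{e_v\}\cup\beta(v)$. Hence $e_v$ is a bridge exactly when $v$ is bridging. For other nodes, $\{e_u,e_v\}$ is a cut exactly when $u$ and $v$ are in one class.

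A class $X$ can be listed as $v_1,\dots,v_t$ with $v_{i+1}\in T_{h(v_i)}$. Deleting its links $e_{v_i}$ leaves $t$ connected \emph{pieces} of $\hat G$, which these links join in a ring. The outer piece contains the root. The inner piece $P_i$, $1\le i<t$, lies between $e_{v_i}$ and $e_{v_{i+1}}$.

A test $S$ lifts to a connected subgraph of $\hat G$ that contains $e_v$ exactly when $v\in S$. So every class is a hidden ring. Likewise, for any node $v$, the bridging nodes $u$ with $v\in T_{h(u)}$ form a hidden ring. Both sets have size at most $\lambda$.

\begin{lemma}\label{lem:nest}
Of any two classes, one has all its inner pieces inside a single piece of the other.
\end{lemma}
\begin{proof}
Let the classes be $X$ and $Y$, and take $u\in X$, $v\in Y$. Some cycle contains $e_v$ and not $e_u$. It contains all links of $Y$ and none of $X$. So the links of $Y$ lie in one piece $P$ of $X$, and similarly those of $X$ lie in one piece $P'$ of $Y$. Every other piece of $Y$ touches a link of $Y$ and contains no link of $X$, so it lies in $P$. Thus $P\cup P'$ contains every node. By symmetry we may assume that $P'$ contains the root, and then it is the outer piece of $Y$.
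\end{proof}

For non-bridging $v$, let $\Phi(v)\subseteq\beta(v)$ consist of a link with deepest upper end and of two links whose lower ends come first and last in preorder. Subtrees are intervals in preorder, so
\begin{equation}\label{eq:cert}
\Phi(v)\subseteq\beta(u)\ \Longrightarrow\ \beta(v)\subseteq\beta(u).
\end{equation}
Put $\Phi(v)=\emptyset$ for bridging $v$. Say that $u\ne v$ \emph{covers} $v$ if $\sigma(u)$ contains $v$ or an end of a link of $\Phi(v)$. The next lemma supplies hubs in the sense of \cite{WXMT11}.

\begin{lemma}\label{lem:hub}
Let $U$ consist of non-bridging nodes from distinct classes, none covering another. Then $U$ and $\bigcup_{u\in U}\sigma(u)$ each cost at most $6$.
\end{lemma}
\begin{proof}
Let $\Phi=\bigcup_{u\in U}\Phi(u)$. Let $H\subseteq G$ consist of $\Phi$ and the tree paths from the root to the ends of its links. For $u\in U$, no such end lies in $\sigma(u)$. Hence $H$ meets $\sigma(u)$ only in $u$, and the only links of $H$ at $u$ go to its parent and to $h(u)$.

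The non-tree links in the fundamental cut of $uh(u)$ in $H$ are $\beta(u)\cap\Phi$. These sets are non-empty, and they are distinct by (\ref{eq:cert}). Lemma \ref{lem:jaeger} thus splits $U$ into $U_1,U_2,U_3$ such that $H-\{uh(u):u\in U_i\}$ is connected. The nodes of $U_i$ have degree one in that graph, and the root is not among them. So $S_i=V(H)\setminus U_i$ is connected, is adjacent to each node of $U_i$, and misses their shadows. Adding $U_i$ or these shadows to $S_i$ gives a test, from which we subtract $S_i$. The shadows of $U$ are disjoint, so the claim follows by summing over $i$.
\end{proof}

\subsection{Proof of the Upper Bound}

In each class $X=\{v_1,\dots,v_t\}$ with $t\ge2$, choose a largest inner piece $P_m$. We assign one of eleven types to every node, using the first that applies.
\begin{itemize}
\item The bridging nodes form one type.
\item The nodes $v_1$, $v_m$, $v_{m+1}$ and $v_t$ of the classes form four \emph{special} types. A singleton class has only $v_1$.
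\item A node $v_i$ with $1<i<m$ is \emph{ordinary}, with \emph{arc} $R(X)=P_1\cup\dots\cup P_{m-1}$. Lemma \ref{lem:jaeger}, applied to the links $e_{v_1}$ of all classes, divides the classes into three groups. This gives three types.
\item A node $v_i$ with $m+1<i<t$ is also ordinary, with arc $P_{m+1}\cup\dots\cup P_{t-1}$. The links $e_{v_t}$ give three more types.
\end{itemize}

Draw arrows from each node $v$ to the nodes that cover it, to the other nodes of its class, and to the bridging nodes $u$ with $v\in T_{h(u)}$. A digraph with out-degrees at most $\Delta$ is $(2\Delta+1)$-colorable. So there is a proper coloring with $O(\lambda+\ell)$ colors, each used on one type only.

Each color class has bounded cost. For non-bridging nodes this is Lemma \ref{lem:hub}. Bridging nodes of one color are incomparable in $T$, so either they are just the root or their proper ancestors form a hub. It remains to separate nodes of equal color. We do this at cost $O(\ell)$ for each type.

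\emph{Bridging nodes.} Apply Lemma \ref{lem:code} to the subtrees $T_c$, where $c$ ranges over the children that are not heavy. One of them separates any two incomparable nodes. The complement of a union of such subtrees is connected, so each union costs at most $2$.

\emph{A special type.} Apply Lemma \ref{lem:code} to the shadows of its nodes. They separate any two of these nodes. Among nodes with disjoint shadows, each is covered by at most seven others. Such a set of nodes splits into $15$ sets to which Lemma \ref{lem:hub} applies. So each union has bounded cost.

\emph{An ordinary type.} Consider its arcs, at most one for each class. Suppose that $R(X)$ meets $R(Y)$. By Lemma \ref{lem:nest} we may assume that all inner pieces of $Y$ lie in one piece $P\subseteq R(X)$. Since $P$ is not the chosen largest piece, the inner pieces of $Y$ have at most half the total size of those of $X$. So the arcs form a laminar family of depth $O(\ell)$ in $\hat G$.

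Exactly two links leave an arc, and both belong to special nodes. Hence an arc contains both copies of an ordinary node or neither. Let $u\in X$ and $v\in Y$ have the present type and equal color, so $X\ne Y$. If their arcs are disjoint, either arc separates $u^-$ from $v^-$. If $R(Y)$ lies in one piece of $X$, it cannot contain both copies of $u$, so it separates $u^-$ from $v^-$.

Apply Lemma \ref{lem:code} to the arcs. By the definition of the type, we can delete one link leaving each arc and keep $\hat G$ connected. A path between nodes outside an arc then cannot enter it. So the complement of a union of arcs is connected, and its image in $G$ is a test. This test contains an ordinary node $u$ exactly when $u^-$ is outside the union.

All pairs are now separated, and every step takes polynomial time. This proves Theorem \ref{thm:one}.\hfill$\square$

\section{Several Defective Nodes over General Graphs}\label{sec:general}

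\subsection{The Min--Max Theorem}

\begin{theorem}\label{thm:main}
For every $k$, every graph $G$ and every family $\Q$ of demands,
\[
\omega(\Q)\le\tau(\Q)\lesssim \ell^{16k+2}\,\omega(\Q).
\]
\end{theorem}

So $\omega(\mathcal A_k)$ gives the size of the best $k$-disjunct design up to a polylogarithmic factor. By (\ref{eq:sel}), the least value of $\omega$ over selections does the same for $M(\mathcal D)$. The exponent must grow linearly with $k$.

\begin{prop}\label{prop:gap}
For every $k\ge1$ there are arbitrarily large graphs with a family $\Q$ such that $\omega(\Q)=1$ and $\tau(\Q)\gtrsim(\log n/\log\log n)^{k/3}$.
\end{prop}

The proof is in the Appendix. Theorem \ref{thm:main} also shows that the $4$-connected graph $\mathcal G^4$ lies exactly at a threshold.

\begin{cor}
Every $(2k+1)$-connected graph has a $k$-disjunct design with $\lesssim\ell^{16k+2}$ tests. Some $2k$-connected graphs need $\lfloor n/(k+1)\rfloor$.
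\end{cor}
\begin{proof}
In a $(2k+1)$-connected graph, $(v,D)$ and $(v',D')$ conflict only if $v\in D'$ or $v'\in D$. So $s$ pairwise conflicting demands have distinct nodes $v$ and satisfy $\binom s2\le ks$. Thus $s\le2k+1$. For the second claim, join each node of a ring to its $2k$ closest neighbors. Take disjoint blocks of $k+1$ consecutive nodes, with the first node of a block as $v$ and the rest as $D$. These demands conflict pairwise.
\end{proof}

To prove Theorem \ref{thm:main}, we decompose the graph into highly connected parts along separators of logarithmic size. A demand that is spread over several branches of the decomposition reduces cheaply to one with fewer forbidden nodes. Demands confined to disjoint branches can be served together, unless they line up along a long chain, in which case they conflict.

We use two published results.

\noindent{\bf (R1)} (Baswana, Choudhary and Roditty \cite{BCR}) Every digraph with a source $s$ has a spanning subdigraph with in-degrees at most $2^k$ in which, after the deletion of any at most $k$ nodes, the same nodes are reachable from $s$. It can be found in polynomial time for fixed $k$.

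\noindent{\bf (R2)} (Cheriyan and Salavatipour \cite{CS07}) Suppose that every two terminals of a graph with at most $n$ nodes are joined by $\kappa$ paths that share no link and no non-terminal node. Then there are $\Omega(\kappa/\log n)$ trees, each containing all terminals, that share no link and no non-terminal node. They can be found in randomized polynomial time.

Fix an integer $\kappa=\Theta(k\ell)$, at least $2$, for which (R2) gives $k+1$ trees. Put $a=4\kappa$ and $\epsilon=2^{-k2^{k+1}}$.

\subsection{Random Paths and Roots}

Part (a) of the next lemma combines (R1) with cycle space sampling \cite{PT11}.

\begin{lemma}\label{lem:path}
Let $H$ be a graph.

(a) For nodes $x,y$ in one component, there is a random $x$--$y$ path with the following property. If $|D|\le k$ and $x,y$ are connected in $H-D$, the path avoids $D$ with probability at least $\epsilon$.

(b) For a set $X$ of at most $a$ terminals, there is a random set $F$, $X\subseteq F\subseteq V(H)$, with the following property. If $D\subseteq V(H)\setminus X$ and $|D|\le k$, then with probability $\gtrsim a^{-3|D|}$ the set $F$ avoids $D$ and $H[F]$ connects all pairs of terminals that $H-D$ connects.
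\end{lemma}
\begin{proof}
(a) Assume $x\ne y$, and direct each link both ways. Apply (R1) with source $x$, reverse the result, and apply (R1) with source $y$. Forgetting directions leaves a subgraph $H_0$ with degrees at most $2^{k+1}$, in which $x$ and $y$ stay connected after the deletion of any $D$ as above.

Choose uniformly a set of links of $H_0$ whose nodes of odd degree are exactly $x$ and $y$, and take an $x$--$y$ path in it. These sets form an affine space over $\mathbb F_2$. Avoiding all links at $D$ imposes at most $k2^{k+1}$ linear equations, which have a solution. So they hold with probability at least $\epsilon$.

(b) Take a minimal forest that contains $X$ and connects all pairs of terminals that $H$ connects. Its \emph{key nodes} are the terminals and the nodes of degree at least three. There are at most $2a$ of them, and they cut the forest into at most $2a$ paths.

We make a series of uniformly random guesses about $D$. First guess whether it contains a key node. If so, guess that node, delete it from $H$ and start again, doing this at most $k$ times. Otherwise guess which paths meet $D$, say $i$ of them, and remove their interiors and links. This increases the number of components by $i$. Hence joining at most $i$ pairs of key nodes restores the connections that $H-D$ has among them. Guess these pairs, and join each by a path from (a). Output the resulting node set, or $X$ if the guesses are inconsistent. Each node of $D$ accounts for at most three guesses among $2a$ options. All other factors depend only on $k$.
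\end{proof}

\begin{lemma}\label{lem:root}
Every family $\Q$ is a union of $\lesssim\ell^2$ subfamilies, each having a partition $(\Q_r)_{r\in V}$ such that $\sum_r\omega(\Q_r)\le\omega(\Q)$, and $v$ is connected to $r$ in $G-D$ for all $(v,D)\in\Q_r$.
\end{lemma}
\begin{proof}
Order $V$ at random. The \emph{root} of a demand $(v,D)$ is the first node of the component of $v$ in $G-D$. Let $R(v)$ be the set of roots of all demands $(v,D)\in\mathcal A_k$.

For any set $P$, at most $2^k$ nodes $r\in P$ can be the only node of $P$ in the component of $v$ after the deletion of at most $k$ nodes. To see this, add a sink with an incoming arc from each node of $P$. The subdigraph in (R1), with source $v$, must keep the arc from each such $r$. (Bounds of this kind are known as anti-isolation lemmas \cite{PW18}.)

Expose the order from its end. By the bound just proved, the $i$th node lies in $R(v)$ with conditional probability at most $2^k/i$. Hence
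\[
\mathbb E\,2^{|R(v)|}\le\prod_{i\le n}(1+2^k/i)\le(n+1)^{2^k}.
\]
So with high probability $|R(v)|\le\rho$ for all $v$, where $2\le\rho\lesssim\ell$. Fix such an order.

Now put each node in a set $P$ independently with probability $1/\rho$. Keep the demand $(v,D)$ with root $r$ if $R(v)\cap P=\{r\}$. This has probability at least $1/(e\rho)$, so $\lesssim\ell^2$ trials cover $\Q$.

Partition the demands kept in one trial by their roots. Suppose that one test serves kept demands $(v,D)$ and $(v',D')$ with roots $r$ and $r'$. Then $v$ is in the component of $v'$ in $G-D'$. So $r'\in R(v)\cap P$, and $r'=r$. Demands with different roots therefore conflict, which gives the inequality.
\end{proof}

\subsection{Tasks and Their Decomposition}

\begin{defi}
A \textbf{task} $(H,A,r,\Q)$ consists of an induced subgraph $H$ of $G$, a set $A\subseteq V(H)$ with $|A|\le a$, a node $r\in A$, and a family $\Q$ such that for every $(v,D)\in\Q$:

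\noindent{\rm (T1)} $v$ and $r$ are connected in $H-D$;

\noindent{\rm (T2)} every node outside $H$ that is adjacent to $V(H)\setminus A$ belongs to $D$.

Its \textbf{order} is the largest value of $|D\cap V(H)|$. A \textbf{solution} is a family of tests, each inside $H$ and containing $r$, that serves $\Q$.
\end{defi}

Conflicts, and hence $\omega$, always refer to the whole graph $G$. We will find numbers $\gamma_j\ge1$ such that every task of order at most $j$ has a solution of size at most $\gamma_j\omega(\Q)$. We can take $\gamma_0=1$, using the component of $r$ in $H$.

The next lemma is the exchange argument behind lean and unbreakable decompositions \cite{BD02,Cygan,Anand}. We include the proof because the algorithm uses it.

\begin{lemma}\label{lem:core}
For every graph $H$ and $X\subseteq V(H)$ there is a \textbf{core} $B^0\subseteq V(H)$ such that:

(a) each component $K$ of $H-B^0$ satisfies $|N_H(K)|\le\kappa$ and $|K\cap X|\le|X|/2$;

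(b) any two $\kappa$-subsets of $B^0$ are joined by $\kappa$ disjoint paths in $H$.
\end{lemma}
\begin{proof}
The set $V(H)$ satisfies (a). Suppose that $B^0$ satisfies (a) and that (b) fails for $P$ and $P'$. By Menger's theorem there is a separation $(L,R)$ of $H$ with $P\subseteq L$, $P'\subseteq R$ and separator $S=L\cap R$ of size less than $\kappa$. There are also $|S|$ disjoint $P$--$P'$ paths, each meeting $S$ once. By symmetry assume that $L\setminus R$ contains at most half of $X$. The set $B'=(B^0\setminus L)\cup S$ is smaller than $B^0$, so it suffices to show that it satisfies (a).

This is clear for the components of $H-B'$ in $L\setminus R$. Any other component $K'$ lies in a component $K$ of $H-B^0$, and
\[
N_H(K')\subseteq (N_H(K)\cap R)\cup(K\cap S).
\]
From each node of $K\cap S$, follow its path toward $P$. The path runs in $L\setminus R$ and ends in $B^0$, so it meets $N_H(K)\setminus R$. The paths are disjoint, and hence $|N_H(K')|\le|N_H(K)|$.
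\end{proof}

Given a task, we build a rooted tree of \emph{cells} $(H_t,A_t)$, starting from $(H,A)$ at depth zero. Put $W_t=V(H_t)\setminus A_t$. Take a core $B^0_t$ of $H_t$, with $X=A_t$ at even depth and $X=W_t$ at odd depth. Put $B_t=B_t^0\cup A_t$. Each component $W_c$ of $H_t-B_t$ gives a child $c$, with
\[
A_c=N_H(W_c),\qquad H_c=H[W_c\cup A_c].
\]

If $K$ is the component of $H_t-B^0_t$ containing $W_c$, then $|A_c|\le\kappa+|K\cap A_t|$. So $|A_t|$ is at most $4\kappa$ at even depth and at most $3\kappa$ at odd depth. The size of $W_t$ halves every two levels, so the depth is $O(\ell)$. The sets $W_t$ at any one positive depth are connected, disjoint and pairwise non-adjacent.

Assign a demand $(v,D)$ to the deepest cell $t$ with $\{v\}\cup(D\cap V(H))\subseteq W_t$, or to the top cell if there is none. The demand is then \emph{split} at its cell, meaning that no child $W_c$ contains this whole set.

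\subsection{Serving the Demands of One Cell}

\begin{lemma}\label{lem:cell}
Let $t$ be a cell, and let $(H_t,A_t,r,\Q)$ be a task of order at most $j$, $j\ge1$, whose demands are split at $t$. It has a solution of size
\[
\lesssim\ \omega(\Q)\sum_{s=1}^{j}\ell^{5s+4}\gamma_{j-s}.
\]
\end{lemma}
\begin{proof}
We drop the index $t$. Put $s=j$ if $v\in B$, and $s=j-|D\cap W_c|$ if $v$ lies in the child $W_c$. Since the demand is split, $s\ge1$. We treat each value of $s$ separately.

For each demand fix a \emph{route}, that is, a path from $v$ to $r$ in $H-D$. If $v\in W_c$, let $x$ be the first node of the route in $A_c$, and let $Z=D\cap A_c$. The demands with given $(c,Z,x)$ form a task in $H_c-Z$, with boundary $A_c\setminus Z$, root $x$ and order $j-s$. Let $S_{c,Z,x,i}$, $1\le i\le\gamma_{j-s}\omega(\Q)$, be a solution of it. Undefined sets are taken to be empty.

We join these solutions by a random \emph{frame}. The marking in its first step is in the spirit of randomized contractions \cite{Chitnis}.
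\begin{enumerate}
\item Mark each node of $B$ and each child independently with probability $\kappa^{-2}$. Declare each marked child \emph{open} or \emph{closed} by a fair coin. Let $Z_c$ be the set of marked nodes of $A_c$.
\item Let $U$ contain the unmarked nodes of $B$ and the unmarked children $W_c$. For each closed child $c$, add a set drawn by Lemma \ref{lem:path}(b) in $H_c-Z_c$ with terminals $A_c\setminus Z_c$.
\item Call a component of $H[U]$ \emph{large} if it has at least $\kappa$ core nodes. If there are two or more, contract each of them to a terminal. By Lemma \ref{lem:core}(b), (R2) applies. Add the nodes of one of its $k+1$ trees, chosen uniformly. The resulting set $U'$ connects all large components. With fewer than two, put $U'=U$.
\item For each open child $c$ with $A_c\neq\emptyset$, choose $x_c\in A_c$ uniformly. Call $c$ \emph{active} if $x_c$ is unmarked and is connected to $r$ in $H[U'\cup W_c]$. In that case draw an $x_c$--$r$ path $P_c$ in this graph by Lemma \ref{lem:path}(a).
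\end{enumerate}
For each $i$, the frame gives as a test the component of $r$, if there is one, in the subgraph induced by
\begin{equation}\label{eq:frame}
U'\cup\bigcup_{c\text{ active}}\big(P_c\cup S_{c,Z_c,x_c,i}\big).
\end{equation}
We claim that each demand is served by one of these tests with probability $\gtrsim\ell^{-5s-3}$. Then $\lesssim\ell^{5s+4}$ frames serve all demands with high probability, which proves the lemma.

Fix a demand with $v\in W_c$. The part of its route outside $W_c$ consists of at most $a$ \emph{segments}, all with both ends in $B$. In each segment take the shortest initial and final subpaths that contain $5\kappa$ nodes of $B$. Take the whole segment if it has fewer. The \emph{guards} are the nodes of $B$ on these subpaths, the children that these subpaths meet and $D$ does not, and the nodes of $A_c\setminus D$. There are $O(\kappa^2)$ guards.

At most $s$ nodes of $D$ lie in $H-W_c$. So with probability $\gtrsim\kappa^{-2s-2}$ all of the following hold: the nodes of $D\cap B$ are marked, $c$ is open, every other child that meets $D$ is closed, and no guard is marked. Given this, the draws of step 2 succeed in all closed children that meet $D$ with probability $\gtrsim a^{-3s}$. Then $U$ avoids $D$, and $U'$ does so with probability at least $1/(k+1)$.

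Assume these events. Consecutive nodes of $B$ on a chosen subpath are adjacent, or are joined through an unmarked child, or are joined by a successful draw. So the nodes of $B$ on the subpath lie in one component of $H[U]$. If there are $5\kappa$ of them, the component is large, since $|B\setminus B^0|\le4\kappa$. It follows that $H[U']$ connects the ends of every segment.

Thus $x$ is connected to $r$ in $H[U'\cup W_c]-D$. With probability at least $\epsilon/a$, we have $x_c=x$ and $P_c$ avoids $D$. The other active children do not meet $D$, and their sets $S$ contain no marked node of $B$. Also $Z_c=D\cap A_c$. So for the index $i$ at which $S_{c,Z_c,x,i}$ serves the demand, the set (\ref{eq:frame}) avoids $D$ and connects $v$ to $r$.

If $v\in B$, use the whole route as the only segment and omit the conditions on $c$. Then $U'$ itself avoids $D$ and connects $v$ to $r$.
\end{proof}

\subsection{Serving Many Cells at Once}

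The number of tests required inside the cells and the cost of reaching many cells at once can multiply. The next lemma shows that $\omega$ accounts for this product.

\begin{lemma}\label{lem:many}
Let $(H,A,r,\Q)$ be a task whose demands are all assigned to cells of one positive depth. Suppose that every task $(H_t,A_t,x,\Q')$, where $\Q'$ consists of demands assigned to $t$, has a solution of size at most $\gamma\omega(\Q')$. Then the given task has a solution of size $\lesssim\ell^6\gamma\omega(\Q)$.
\end{lemma}
\begin{proof}
Write $\omega=\omega(\Q)$. It suffices to find one test in $H$ that contains $r$ and serves $\gtrsim|\Q|/(\ell^5\gamma\omega)$ demands. We can then repeat on the remaining demands, because $\log|\Q|\lesssim\ell$. Note that $D\cap V(H)\subseteq W_t$ for every demand of cell $t$.

\emph{Step 1: making the cells comparable.} The \emph{port} of a demand of cell $t$ is the first node of $A_t$ on a fixed path from $v$ to $r$ in $H-D$. An \emph{atom} is a non-empty set of demands, with the same cell $t$ and the same port, that are served by one test in $H_t$ containing the port. Single demands are atoms. Partition $\Q$ into atoms so that the sum of their squared sizes is as large as possible.

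A \emph{layer} consists of the atoms with a given cell, a given port, and size in $[b,2b)$ for a given power of two $b$. If a layer has $w'$ atoms and $\Q'$ consists of at least a quarter of its demands, then
\begin{equation}\label{eq:layer}
\gamma\omega(\Q')>w'/64 .
\end{equation}
Otherwise $\Q'$ splits into at most $w'/64$ atoms. Their squared sizes sum to at least $(bw'/4)^2/(w'/64)=4b^2w'$, which exceeds the contribution of the whole layer. Making the rest of the layer into singletons would then improve the partition.

A cell has $\lesssim\ell^2$ layers. Keep the one with the most demands in each cell. Then keep only the cells with the most useful common value of $b$ and of the power of two $w$ with $w\le w'<2w$. We obtain $N$ cells, each with one layer and one port $x_t$, such that
\begin{equation}\label{eq:mass}
Nbw\gtrsim|\Q|/\ell^4 .
\end{equation}
From now on only these cells and layers are considered. Put $\theta=64\gamma\omega/w$. By (\ref{eq:layer}), $\theta>1$.

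We will find a set $I$ of $\gtrsim N/(a\theta)$ cells and a connected set $F$ in $H$ with the following properties. It contains $r$ and the ports of $I$, and for each $t\in I$ it avoids $D$ for at least a fraction $\epsilon^2/2$ of the demands in the layer of $t$.

This is enough. In each $t\in I$ choose an atom with at least $\epsilon^2b/2$ such demands, and add its test to $F$. The union is connected, and the test added for one cell misses the sets $W_t$ of the others. So the union serves $\gtrsim b|I|$ demands, which is $\gtrsim|\Q|/(\ell^5\gamma\omega)$ by (\ref{eq:mass}).

\emph{Step 2: the greedy process.} Let $m=\lfloor N/(20\theta)\rfloor$. If $m<4a$, take a single cell, and let $F$ be a suitable path from its port to $r$ given by Lemma \ref{lem:path}(a). Assume now that $m\ge4a$.

Put a token on one node of each $W_t$, and take a spanning tree $T$ of the component of $r$ in $H$. There is a set $Y_0$ of at most $m$ nodes such that each component of $T-Y_0$ has at most $N/m$ tokens. To find it, repeatedly remove a lowest subtree with more than $N/m$ tokens and record its top node.

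We start from $I=\emptyset$ and perform $\lfloor m/(4a)\rfloor$ rounds. Each round adds a cell $t$ to $I$ and deletes some nodes of $W_t$. At any time, $F$ denotes the component of $r$ in what remains of $H$, and
\[
Y=A\cup Y_0\cup\bigcup_{t\in I}A_t,\qquad |Y|\le2m .
\]
A cell $t\notin I$ is a \emph{candidate} if $W_t\subseteq F\setminus Y$. Its \emph{sides} are the components of $F-W_t$ that meet $Y$.

For each demand $(v,D)$ of a candidate, $v$ is connected to a side in $F-D$. Indeed, a path from $v$ to $r$ in $H-D$ meets $Y$ before it can enter a cell of $I$. Call a candidate \emph{blocked} if it has at least three sides, or if it has two sides and at least half of its demands disconnect them in $F-D$. Step 3 shows that at most $10m\theta$ candidates are blocked.

In a round, take an unblocked candidate $t$. Let $y$ be a node of its side not containing $r$, or $y=r$ if it has one side. For at least half of its demands, both $y$ and $x_t$ are connected to $r$ in $F-D$. Draw a $y$--$r$ path and an $x_t$--$r$ path in $F$ independently by Lemma \ref{lem:path}(a). Fix an outcome in which both avoid $D$ for at least a fraction $\epsilon^2/2$ of the layer. Delete the nodes of $W_t$ on neither path, and add $t$ to $I$. The new $F$ contains the sides and $x_t$. In particular it retains all earlier ports, since they lie in $Y$.

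Any other cell outside $I$ that leaves $F$ in this round lies in the union $K$ of the components of $F-W_t$ that miss $Y$, both taken before the round. These components meet $A_t$ and miss $Y$, so they neither meet nor touch an earlier cell of $I$. Hence $N_H(K)\subseteq W_t$. Every component of $T[K]$ therefore contains a node of $A_t$, and it misses $Y_0$. So $K$ has at most $aN/m$ tokens, and at most $N/4$ cells leave $F$ over all rounds.

At most $2m$ cells belong to $I$ or meet $Y_0$. The number of unblocked candidates is thus always at least
\[
3N/4-2m-10m\theta\ \ge\ 3N/4-3N/5>0 .
\]
So all rounds can be performed, and they give the required $I$ and $F$.

\emph{Step 3: counting blocked candidates.} Contract each candidate $W_t$ in $F$ to a node, and take a minimal tree containing $Y\cap F$. Every blocked candidate lies on this tree, with degree at least its number of sides. The tree has at most $2m$ nodes of degree three or more. These nodes and those of $Y$ cut it into at most $4m$ paths. It suffices to show that at most $2\theta$ blocked candidates lie in the interior of one path.

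Suppose there are $L$ of them, and orient the path from left to right. Each has a left and a right side. In each, at least a quarter of the layer consists of demands that disconnect the sides and leave $v$ attached to the same side. Reversing the path if necessary, this is the right side for at least $L/2$ of the cells. Denote these quarter-families by $\Q_t$.

Let $(v,D)\in\Q_t$ and $(v',D')\in\Q_{t'}$, with $t$ to the left of $t'$. Let $K$ be the component of $v$ in $F-D-D'$. It misses the left side of $t$, because $D$ disconnects that side from $v$. It also misses $v'$ and the right side of $t'$, because $v$ lies in the left side of $t'$. Every node of $Y\cap F$ lies in the left side of $t$ or the right side of $t'$, so $K$ misses $Y$.

Consequently $K$ neither meets nor touches a cell of $I$. By (T2), its neighbors outside $H$ lie in $D$. So $K$ is a whole component of $G-D-D'$. It does not contain $v'$, and hence the two demands conflict in $G$.

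Conflicting subfamilies of the different $\Q_t$ can therefore be united. By (\ref{eq:layer}),
\[
\omega\ge\sum_t\omega(\Q_t)\ge\frac L2\cdot\frac{w}{64\gamma},
\]
which gives $L\le2\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider a task of order at most $j$, and group its demands by the depth of their cells. Use Lemma \ref{lem:cell} at depth zero. At each of the $O(\ell)$ other depths use Lemma \ref{lem:many}, with $\gamma$ supplied by Lemma \ref{lem:cell}. This gives
\[
\gamma_j\lesssim\sum_{s=1}^j\ell^{5s+11}\gamma_{j-s},
\]
so $\gamma_k\lesssim\ell^{16k}$. For each family $\Q_r$ of Lemma \ref{lem:root}, $(G,\{r\},r,\Q_r)$ is a task. Summing over the roots and the $\lesssim\ell^2$ subfamilies proves the theorem.
\end{proof}

\section{Test Construction Algorithm}\label{sec:algo}

\begin{theorem}\label{thm:algo}
For every fixed $k$ there are randomized polynomial-time algorithms that, with high probability,

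(a) serve a given family $\Q$ with $\lesssim\ell^{16k+2}\omega(\Q)$ tests;

(b) distinguish the members of a given list $\mathcal D$ with $\lesssim\ell^{16k+2}M(\mathcal D)$ tests.
\end{theorem}
\begin{proof}
(a) There are $n^{O(k)}$ demands, so the sets $R(v)$ can be computed by enumeration. The random objects above can be sampled in polynomial time, and good outcomes are found by repetition, at the loss of constant factors. Three points need attention.

\emph{Cores.} Lemma \ref{lem:core}(b) is used only in step 3 of a frame. The four steps of a frame depend neither on the demands nor on how the children are decomposed. So when building a cell, start from $B^0=V(H_t)$ and draw all frames that can be needed there, for each root in $A_t$ and each $s$. In each frame pick $\kappa$ core nodes from every large component, and check each pair of these sets by maximum flow. If a check fails, shrink $B^0$ as in the proof of Lemma \ref{lem:core} and draw again. This happens at most $n$ times. By a union bound over the attempts, the accepted frames work for all possible demands with high probability. Only then are the children decomposed.

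\emph{Atoms.} Start from singletons. Solve recursively each layer and each quarter-family of a blocked candidate that arises. If a solution has at most $w'/64$ tests, improve the partition as after (\ref{eq:layer}) and restart. Otherwise (\ref{eq:layer}) holds wherever it is used. The sum of squared sizes is an integer at most $|\Q|^2$, which bounds the number of restarts.

\emph{The value of $m$.} It depends on the unknown $\omega$. Try all values up to $N$, and keep the test that serves the most demands.

Each call makes polynomially many recursive calls, and the order drops at every use of Lemma \ref{lem:cell}. The running time is therefore polynomial for fixed $k$.

(b) We find a good selection using the theta body of the conflict graph \cite{GLS}. Take a unit vector $u_0$ and a vector $u_q$ for each demand $q$. Require $\langle u_0,u_q\rangle=\|u_q\|^2$, call this number $z_q$, and require $u_q\perp u_{q'}$ whenever $q$ and $q'$ conflict. Maximize $\delta$ subject to $\sum z_q\ge\delta$ over the demands (\ref{eq:pair}) of each pair. This is a semidefinite program, which can be solved to the accuracy we need in polynomial time.

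An optimal design with $M=M(\mathcal D)$ tests shows that $\delta\ge1/M$. For this, let $u_0$ be the all-ones vector and let $u_q$ indicate the tests that serve $q$, both scaled by $M^{-1/2}$. Conversely, Bessel's inequality gives $\sum z_q\le1$ over any pairwise conflicting family.

For each pair select a demand with the largest $z_q$, which is at least $1/(2kM)$. The resulting selection $\Q$ has $\omega(\Q)\le2kM$, up to a constant factor for numerical error. Apply (a) to it.
\end{proof}

\section{Conclusion}

For one defective node, hidden lines and rings determine the number of connected tests up to a constant factor and the counting bound. For any fixed number of defectives, pairwise conflicts determine it up to a polylogarithmic factor, and designs of that quality can be computed on every graph.

The results for several defectives are meant for fixed $k$. The hidden constants are doubly exponential in $k$, and the degree of the running time grows with $k$. Proposition \ref{prop:gap} uses a specially chosen family of demands. It remains open whether $\tau(\mathcal A_k)/\omega(\mathcal A_k)$ is bounded by a polynomial in $k$ and $\log n$.

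\appendix

\subsection{Proof of Proposition \ref{prop:gap}}

Let $h\ge\max\{k,4\}$ and $N=h^k$. Start with a clique of $N$ nodes at level $0$. For each clique at a level below $h$ and each triple of its nodes, add a clique of $N$ nodes at the next level, completely joined to that triple. Then $h\le\log_2 n\lesssim h\log h$, so $h\gtrsim\log n/\log\log n$.

Let $\Q$ contain all demands $(v,D)$ in which $v$ is at level $h$ and $D$ has one node in each of $k$ proper ancestors of the clique of $v$. Two demands together delete at most two nodes of any clique, and none at level $h$. The graph stays connected, so $\omega(\Q)=1$.

Choose a random demand as follows. Pick a branch $K_0,\dots,K_h$ by choosing a uniform triple at each level. Pick $v\in K_h$, then $k$ distinct levels below $h$, and one node of the branch at each of these levels, all uniformly. We show that any fixed test $S$ serves this demand with probability $\lesssim h^{-k/3}$, which proves the proposition.

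If $S$ misses $K_0$, it lies below a single triple of $K_0$. The probability is then at most $1/\binom N3\le h^{-k}$.

Suppose that $S$ meets $K_0$. For $i<h$, let $p_i$ be the fraction of nodes of $K_i$ outside $S$, and let $\pi_i$ be the fraction of its triples that miss $S$. Then $p_i\le2/N+\pi_i^{1/3}$. Put $\Sigma=\sum_{i<h}\pi_i$, and let $\mathcal E$ be the event that all $h$ chosen triples meet $S$. This event is necessary for $v\in S$. Since $(1-\pi)e^{\pi}\le1$, exposing the triples in order gives
\begin{equation}\label{eq:mart}
\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{\Sigma}\big]\le1 .
\end{equation}
Given the branch, Maclaurin's inequality and concavity bound the probability that $D$ misses $S$ by
\[
\Big(\frac1h\sum_{i<h}p_i\Big)^k\le h^{-k/3}\big(2+\Sigma^{1/3}\big)^k\lesssim h^{-k/3}e^{\Sigma}.
\]
Multiplying by $\mathbf 1_{\mathcal E}$ and using (\ref{eq:mart}) completes the proof.\hfill$\square$

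\end{document}
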